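\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm,booktabs,array}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\crad}{C_{\mathrm{rad}}}
\newcommand{\sub}{\mathcal{S}}
\newcommand{\bad}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Regret Analysis of Empirical-Likelihood Bandits\\ via Random Walks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of \citet{GSA} on \texttt{EL-F}, a bandit policy that combines an exploration schedule $g$ with an empirical-likelihood (EL) index. The theorem says that the pseudo-regret is almost surely asymptotic to $g(T)\sum_i\Delta_i$ when rewards are integrable, and that its expectation is at most $g(T)\sum_i\Delta_i+\mathcal O(1)$ when they are sub-exponential. We bound the index by a single i.i.d.\ average plus a deterministic term of order $1/n$. An excess pull of a suboptimal arm then requires one of two random walks to deviate from its negative drift. The strong law gives the almost-sure upper bound, and Chernoff's inequality gives the bound in expectation. No duality, sample variance or sample maximum is needed. The same inclusion of events yields a slightly stronger form of their regret-tail bound.
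\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit, a learner repeatedly samples one of $K$ unknown reward laws $P_1,\dots,P_K$. Let $\Delta_i$ be the amount by which the mean of arm $i$ falls short of the best mean, and let $N_i(t)$ count its pulls in rounds $1,\dots,t-1$. Performance is measured by the pseudo-regret $R(T)=\sum_i\Delta_iN_i(T+1)$.

A learner who does not know the scale of the rewards can still insist that every arm have about $g(t)$ samples by round $t$. \citet{CK} analyze this rule, with greedy play in the remaining rounds, along almost every sample path. \citet{GSA} replace the empirical mean by an EL index and call the resulting policy \texttt{EL-F}. Their main result, Theorem~5.1, controls its regret almost surely and in expectation.

Their proof uses nine lemmas. It passes through the dual form of EL to bound the index by the sample mean, variance and maximum, and then controls four kinds of deviation. For the almost-sure statement it proves consistency of the index and refers to the argument of \citet{CK} for the rest. We know of no other proof. Much of this work is caused by the fact that the index is not an average, which suggests a question:
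\begin{quote}
Can one ordinary sample mean stand in for the EL index throughout the analysis?
\end{quote}
It can, provided that the rewards are first inflated slightly.

\paragraph{Contributions.}
\begin{itemize}
\item \textit{An additive bound on the index.} The index is at most an average of transformed rewards, up to a deterministic $\mathcal O(1/n)$ term. The transformation can be chosen to change the mean arbitrarily little (Lemma~\ref{lem:index}).
\item \textit{Almost-sure and expected regret.} With this one lemma we prove both parts of Theorem~5.1 of \citet{GSA}, for every fixed radius and with an explicit constant. Their condition $g(t)\le t-1$ turns out to be unnecessary here (Theorem~\ref{thm:main}).
\item \textit{Regret tails.} An intermediate step of the same proof gives their tail bound without its linear prefactor, as well as the upper half of their exact Gaussian exponent (Theorem~\ref{thm:tail} and Corollary~\ref{cor:gauss}).
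\end{itemize}
Two ingredients are borrowed. Examining only the $(n+1)$-st pull of an arm is a standard device for UCB policies \citep{AMS,LS}. That EL weights stay in a Euclidean ball of fixed radius was used by \citet{DGN}. We prove both in the form needed.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{0.39\linewidth}>{\raggedright\arraybackslash}p{0.31\linewidth}@{}}
\toprule
Step & \citet{GSA} & This paper\\
\midrule
Index bound & duality, a logarithmic inequality, a quadratic inequality, a variance bound & two elementary inequalities on the weights\\
Deviations & two sample means, mean absolute deviation, maximum & two random walks\\
A.s.\ upper bound & index consistency, then the proof of \citet{CK} & strong law\\
A.s.\ lower bound & referred to \citet{CK} & one recursion, proved here\\
Expectation, tails & separate decompositions & one inclusion of events\\
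\bottomrule
\end{tabular}
\caption{The ingredients of the two proofs.}\label{tab:compare}
\end{table}

\noindent\textbf{Organization.} Table~\ref{tab:compare} compares the proofs. Sections~\ref{sec:prelim} and~\ref{sec:alg} define the model and the policy, and Sections~\ref{sec:main} and~\ref{sec:tails} state the results. Appendix~\ref{app:related} covers earlier work. The whole proof of the main theorem is in Appendix~\ref{app:main}, and the tail results are proved in Appendix~\ref{app:tails}.

\section{Preliminaries}\label{sec:prelim}

\paragraph{Bandit conventions.} Each law $P_i$ is integrable, with mean $m_i$. Arm $1$ has the largest mean, possibly tied with other arms. Put
\[
\Delta_i=m_1-m_i,\qquad \sub=\{i:\Delta_i>0\},\qquad \Delta=\sum_{i\in\sub}\Delta_i,
\]
and assume $\sub\ne\emptyset$. The variables $X_{i,s}\sim P_i$ are independent, and $X_{i,s}$ is revealed when arm $i$ is pulled for the $s$-th time. We write $\hat m_{i,n}=\frac1n\sum_{s\le n}X_{i,s}$.

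\paragraph{Light tails.} A law is \emph{sub-exponential} if $\E e^{\kappa|X|}<\infty$ for some $\kappa>0$. These laws form the class $\mathcal P_{\exp}$ of \citet{GSA}.

\paragraph{Empirical likelihood.} Fix a radius $\crad\ge0$. The index of arm $i$ after $n\ge1$ samples is
\begin{equation}\label{eq:index}
U_{i,n}=\max_{w\in W_n}\frac1n\sum_{s=1}^nw_sX_{i,s},\qquad
W_n=\Bigl\{w\in[0,\infty)^n:\ \sum_sw_s=n,\ \prod_sw_s\ge e^{-\crad}\Bigr\}.
\end{equation}
\citet{GSA} define it as the supremum of those $m$ whose profile likelihood ratio is at least $e^{-\crad}$. This ratio is the supremum of $\prod_snp_s$ over probability vectors $p$ with $\sum_sp_sX_{i,s}=m$ \citep{Owen}. When positive, it is attained by compactness, so setting $w=np$ identifies the two definitions. Since $(1,\dots,1)\in W_n$, we have $U_{i,n}\ge\hat m_{i,n}$.

\section{Algorithm}\label{sec:alg}

Let $g:[1,\infty)\to(0,\infty)$ be non-decreasing with $g(t)\to\infty$. In round $t=1,2,\dots$, \texttt{EL-F} acts as follows, with ties broken arbitrarily.
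\begin{itemize}
\item If $\min_jN_j(t)<g(t)$, the round is \emph{forced}: pull an arm minimizing $N_j(t)$.
\item Otherwise, pull an arm maximizing $U_{j,N_j(t)}$.
\end{itemize}
In the second case all counts are positive, so all indices are defined.

\section{Almost Sure and Expected Regret Analysis}\label{sec:main}

The following statement contains Theorem~5.1 of \citet{GSA}.

\begin{theorem}\label{thm:main}
Run \texttt{EL-F} with any $\crad\ge0$ and any positive, non-decreasing $g$ tending to infinity.
\begin{enumerate}
\item Suppose that the rewards are integrable and $g(t+1)-g(t)\to0$. For each $\delta\in(0,1)$, almost surely,
\[
(g(T)-\delta)\Delta\le R(T)\le\lceil g(T)\rceil\Delta\qquad\text{for all large }T.
\]
In particular, $R(T)/g(T)\to\Delta$ almost surely.
\item Suppose that the rewards are sub-exponential and $g(t)/\log t\to\infty$. Then, for every $T\ge1$,
\[
\E R(T)\le\Delta\Bigl(\lceil g(T)\rceil+\sum_{n\ge\lceil g(T)\rceil}p_n\Bigr)\le g(T)\Delta+C_{\underline P},
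\]
where $C_{\underline P}=\Delta\bigl(1+\sum_{n\ge1}p_n\bigr)<\infty$. The numbers $p_n$ are given in \eqref{eq:pn} and do not depend on $T$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Fix a level $\theta$ between $m_1$ and the suboptimal means. If $n\ge g(T)$, the $(n+1)$-st pull of a suboptimal arm $i$ cannot be forced by time $T$. If it occurs by then, either $U_{i,n}\ge\theta$, or $\hat m_{1,s}\le\theta$ for some $s\ge g(n+1)$. By Lemma~\ref{lem:index} below, each alternative is a deviation of a random walk. The strong law excludes both for large $n$, and under light tails their probabilities are summable in $n$. The lower bound in Part (1) is deterministic: $K$ consecutive forced rounds raise the smallest count by at least one, while $g$ rises by $o(1)$. See Appendix~\ref{app:main}.
\end{proof}

Apart from $U_{i,n}\ge\hat m_{i,n}$, the next lemma is all that we use about empirical likelihood. For $a>0$, set
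\[
B=\crad+2\sqrt{\crad},\qquad \varphi_a(x)=x+\min\{B|x|,\ x^2/a\}.
\]

\begin{lemma}\label{lem:index}
For every arm $i$, every $n\ge1$ and every $a>0$,
\[
U_{i,n}\le\frac1n\sum_{s=1}^n\varphi_a(X_{i,s})+\frac{aB^2}{n}.
\]
\end{lemma}

The term $B|x|$ makes $\varphi_a$ grow at most linearly, so it preserves both integrability and light tails. The term $x^2/a$ makes $\varphi_a(x)\to x$ as $a\to\infty$.

\section{Pseudo-regret Tail Characterization}\label{sec:tails}

The proof of Theorem~\ref{thm:main}(2) sums tail probabilities, so it already contains a tail bound.

\begin{theorem}[Regret tail bound]\label{thm:tail}
In the setting of Theorem~\ref{thm:main}(2), suppose also that $g(t)\le t-1$ for $t\ge2$. There are $C_0<\infty$ and $c>0$, independent of $T$ and $x$, with the following properties.
\begin{enumerate}
\item[(i)] For all $T\ge1$ and $x>\Delta\lceil g(T)\rceil$,
\[
\Prob(R(T)\ge x)\le(K-1)C_0\,e^{-c\,g(\lceil x/\Delta\rceil)}.
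\]
\item[(ii)] If $g$ is slowly varying, meaning that $g(rt)/g(t)\to1$ for each $r>0$, and if $x_T/g(T)\to\infty$, then
\[
\limsup_{T\to\infty}\frac{\log\Prob(R(T)\ge x_T)}{g(x_T)}\le-c.
\]
\end{enumerate}
\end{theorem}

The bound in Theorem~6.1 of \citet{GSA} has the form $(K-1)C_0k_xe^{-c\,g(k_x)}$ with $k_x=\lceil x/\Delta\rceil-\lceil g(T)\rceil$. It follows from (i), because $1\le k_x\le\lceil x/\Delta\rceil$. We also recover their Corollary~6.3.

\begin{corollary}[Exact Gaussian exponent]\label{cor:gauss}
Let $g$ be slowly varying and as in Theorem~\ref{thm:tail}. Let $K=2$ and $P_j=N(m_j,\sigma^2)$, with $\sigma>0$ and $\Delta=m_1-m_2>0$. For every $\gamma\in(0,\Delta)$,
\[
\lim_{T\to\infty}\frac{\log\Prob(R(T)>\gamma T)}{g(T)}=-\frac{\Delta^2}{2\sigma^2}.
\]
\end{corollary}

\begin{proof}[Proof sketch]
The upper bound comes from letting $\theta$ decrease to $m_2$. For the lower bound we keep the change-of-measure argument of \citet{GSA}. Both results of this section are proved in Appendix~\ref{app:tails}.
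\end{proof}

\section{Conclusion \& Discussion}

Once the EL index is bounded by an i.i.d.\ average, a single family of events governs the almost-sure, expected and tail upper bounds for \texttt{EL-F}. The bound on the index is deliberately coarse. It does not replace Lemma~5.2 of \citet{GSA} as a description of how the index adapts to the sample variance. Our instance-dependent constants also differ from theirs, and we do not claim that they are numerically smaller on every instance.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Forced exploration.} Mixing sparse forced pulls with greedy play goes back to \citet{Robbins}. For the greedy index and concave, differentiable, sublinear $g$, the two-sided bound in Theorem~\ref{thm:main}(1) is Proposition~1 of \citet{CK}. \citet{QGZ} bound the expected regret of a different forcing rule for sub-Gaussian rewards. The policy studied here and its guarantees are due to \citet{GSA}. Our contribution is the proof and the small improvements noted above.

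\paragraph{Empirical likelihood.} \citet[Lemma~13 of the arXiv version]{DGN} bound $\|w-\mathbf 1\|_2$ independently of $n$ for a class of divergence balls that includes $W_n$. They combine this with H\"older's inequality to prove consistency under slightly more than one moment. We obtain the bound on the weights from the classical comparison of the Hellinger and Kullback--Leibler divergences. We then use \eqref{eq:young}, a crude form of Young's inequality for the Huber loss, in place of H\"older's inequality. This makes the resulting bound additive over the samples and of linear growth.

\paragraph{Regret tails.} \citet{AMS} bound the probability that an arm is pulled more than $n$ times by comparing its index after $n$ samples, and the indices of the best arm, with a fixed level; see also \citet[Chapter~7]{LS}. Inclusion \eqref{eq:key} adapts this to forced exploration. \citet{GSA} use a related inclusion, for the $k$-th unforced pull, in their tail proof. Counting all pulls lets it serve for the almost-sure and expected bounds too.

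\section{Deferred proofs}

\subsection{Almost Sure and Expected Regret Analysis}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\theta$ with $\max_{i\in\sub}m_i<\theta<m_1$. As $a\to\infty$, $\E\varphi_a(X_{i,1})\to m_i$ by dominated convergence, since $|\varphi_a(x)|\le(1+B)|x|$. Fix $a$ such that $\E\varphi_a(X_{i,1})<\theta$ for all $i\in\sub$. The random walks
\[
Z_{1,n}=\sum_{s=1}^n(\theta-X_{1,s}),\qquad
Z_{i,n}=\sum_{s=1}^n\bigl(\varphi_a(X_{i,s})-\theta\bigr)\quad(i\in\sub)
\]
then have integrable i.i.d.\ increments with negative mean. For $i\in\sub$ and $n\ge1$, define
\[
\bad_{i,n}=\{Z_{i,n}\ge-aB^2\}\ \cup\bigcup_{s\ge g(n+1)}\{Z_{1,s}\ge0\}.
\]
We claim that
\begin{equation}\label{eq:key}
\{N_i(T+1)>n\}\subseteq\bad_{i,n}\qquad\text{for every integer }n\ge g(T).
\end{equation}
Suppose that the $(n+1)$-st pull of arm $i$ occurs in round $t\le T$. Then $t\ge n+1$, and the round is not forced, because the pulled arm has $N_i(t)=n\ge g(t)$. Hence $s:=N_1(t)\ge g(t)\ge g(n+1)$ and $U_{i,n}\ge U_{1,s}\ge\hat m_{1,s}$. Outside $\bad_{i,n}$, however, Lemma~\ref{lem:index} gives
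\[
U_{i,n}\le\theta+\frac{Z_{i,n}+aB^2}{n}<\theta<\theta-\frac{Z_{1,s}}{s}=\hat m_{1,s}.
\]
This proves \eqref{eq:key}.

\medskip
\textit{Part (1), upper bound.} By the strong law, every walk tends to $-\infty$ almost surely. Since $g(n+1)\to\infty$, almost surely only finitely many of the events $\bad_{i,n}$ occur. Taking $n=\lceil g(T)\rceil$ in \eqref{eq:key} gives $N_i(T+1)\le\lceil g(T)\rceil$ for all $i\in\sub$ and all large $T$.

\medskip
\textit{Part (1), lower bound.} The smallest count $\ell(t)=\min_jN_j(t)$ is integer-valued and non-decreasing. It satisfies
\[
\ell(t+K)\ge\min\{g(t),\ \ell(t)+1\}.
\]
Indeed, otherwise $\ell(t+K)=\ell(t)<g(t)$. The rounds $t,\dots,t+K-1$ are then all forced, and each raises some arm's count from $\ell(t)$ to $\ell(t)+1$. These $K$ arms are distinct, so $\ell(t+K)>\ell(t)$, a contradiction.

Choose an integer $t_0$ such that $g(t+K)\le g(t)+\delta$ for $t\ge t_0$. The deficit $d(t)=g(t)-\ell(t)$ then obeys
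\[
d(t+K)\le\max\{\delta,\ d(t)-(1-\delta)\}\qquad(t\ge t_0).
\]
Along each residue class modulo $K$, it therefore falls to at most $\delta$ in finitely many steps and stays there. Thus $N_i(T+1)\ge\ell(T)\ge g(T)-\delta$ for all large $T$. Multiplying the two bounds on $N_i(T+1)$ by $\Delta_i$ and summing over $\sub$ proves Part (1).

\medskip
\textit{Part (2).} For $j\in\sub\cup\{1\}$ we have $|Z_{j,1}|\le|\theta|+(1+B)|X_{j,1}|$. So $\lambda\mapsto\E e^{\lambda Z_{j,1}}$ is finite near $0$, and at $0$ it has value $1$ and derivative $\E Z_{j,1}<0$. Fix $\lambda>0$ small enough that
\[
c:=-\log\max_{j\in\sub\cup\{1\}}\E e^{\lambda Z_{j,1}}>0.
\]
Markov's inequality gives $\Prob(Z_{j,n}\ge-z)\le e^{\lambda z-cn}$ for all $z$. By a union bound,
\begin{equation}\label{eq:pn}
\Prob(\bad_{i,n})\le p_n:=e^{\lambda aB^2-cn}+\frac{e^{-c\,g(n+1)}}{1-e^{-c}}.
\end{equation}
The $p_n$ are summable, because $c\,g(n+1)\ge2\log n$ for large $n$. By \eqref{eq:key},
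\[
\E N_i(T+1)=\sum_{n\ge0}\Prob\bigl(N_i(T+1)>n\bigr)\le\lceil g(T)\rceil+\sum_{n\ge\lceil g(T)\rceil}p_n.
\]
Multiply by $\Delta_i$, sum over $\sub$, and use $1\le\lceil g(T)\rceil\le g(T)+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:index}]
Let $w\in W_n$. From $\sum_sw_s=n$ and $\log w_s\le2(\sqrt{w_s}-1)$, we get
\[
\sum_s(\sqrt{w_s}-1)^2=2\sum_s(1-\sqrt{w_s})\le-\sum_s\log w_s\le\crad.
\]
In particular, $\sqrt{w_s}+1\le2+\sqrt{\crad}$. The numbers $v_s=w_s-1=(\sqrt{w_s}-1)(\sqrt{w_s}+1)$ therefore satisfy $\sum_sv_s^2\le\crad(2+\sqrt{\crad})^2=B^2$. Next, for $|v|\le B$ and any real $x$,
\begin{equation}\label{eq:young}
vx\le av^2+\min\{B|x|,\ x^2/a\}.
\end{equation}
Indeed, if $|x|\le a|v|$, the first term suffices. Otherwise $|v|\le\min\{B,|x|/a\}$, and the second term suffices. Applying \eqref{eq:young} to each pair $(v_s,X_{i,s})$ and summing gives $\sum_sw_sX_{i,s}\le aB^2+\sum_s\varphi_a(X_{i,s})$. Divide by $n$ and maximize over $w$.
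\end{proof}

\begin{remark}[Choice of constants]
In Part (2), any $a>\max_{i\in\sub}\E X_{i,1}^2/(\theta-m_i)$ is admissible. To express $c$ through sub-exponential parameters, let $\eta=-\max_j\E Z_{j,1}$, and let $\nu,\alpha>0$ satisfy $\E e^{u(Z_{j,1}-\E Z_{j,1})}\le e^{u^2\nu^2/2}$ for $|u|\le1/\alpha$ and $j\in\sub\cup\{1\}$. Then $\lambda=\min\{\eta/\nu^2,1/\alpha\}$ gives $c\ge\lambda\eta/2$.
\end{remark}

\subsection{Regret Tails}\label{app:tails}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
Keep the notation above, and let $k=\lceil x/\Delta\rceil$, so that $k-1\ge\lceil g(T)\rceil\ge1$. If $R(T)\ge x$, then some $i\in\sub$ has $N_i(T+1)\ge x/\Delta>k-1$. By \eqref{eq:key},
\begin{equation}\label{eq:tail}
\Prob(R(T)\ge x)\le\sum_{i\in\sub}\Prob(\bad_{i,k-1}).
\end{equation}
Since $k-1\ge g(k)$, \eqref{eq:pn} gives (i) with $C_0=e^{\lambda aB^2}+(1-e^{-c})^{-1}$. For (ii), the bound (i) applies to $x_T$ for all large $T$. Moreover, $g(x_T)\to\infty$ and $g(\lceil x_T/\Delta\rceil)\ge g(x_T/\Delta)\sim g(x_T)$. Take logarithms and divide by $g(x_T)$.
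\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:gauss}]
Since $g$ is monotone and $g(2t)\le\frac32g(t)$ for large $t$, we have $g(T)=o(T)$. Let $A=\{N_2(T+1)>\gamma T/\Delta\}$, which is the event $\{R(T)>\gamma T\}$ on the given instance.

\emph{Upper bound.} Let $k=\lceil\gamma T/\Delta\rceil$. Then $\gamma T/\Delta\le k\le T$, so $g(k)\sim g(T)$. Take any $\theta\in(m_2,m_1)$, with corresponding $a,\lambda,c$, and put $b=(m_1-\theta)^2/(2\sigma^2)$. The Gaussian tail bound gives $\Prob(Z_{1,s}\ge0)\le e^{-bs}$. For large $T$, \eqref{eq:tail} applies with $x=\gamma T$ and yields
\[
\Prob(A)\le e^{\lambda aB^2-c(k-1)}+\frac{e^{-b\,g(k)}}{1-e^{-b}}.
\]
The first term decays exponentially in $T$, so $\limsup_T\log\Prob(A)/g(T)\le-b$. Now let $\theta\downarrow m_2$.

\emph{Lower bound} \citep[following][]{GSA}. Fix $\epsilon>0$, and let $\mathbb Q$ be the law of the run when $P_1$ is replaced by $Q_1=N(m_2-\epsilon,\sigma^2)$. Arm $1$ is now suboptimal, so Theorem~\ref{thm:main}(2) gives $\E_{\mathbb Q}N_1(T+1)\le g(T)+\mathcal O(1)=o(T)$. On $A^c$ we have $N_1(T+1)\ge(1-\gamma/\Delta)T$, so $\mathbb Q(A)\to1$ by Markov's inequality.

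For two instances that differ only in arm $1$, with $P_1$ and $Q_1$ mutually absolutely continuous, and any event $A$ determined by the first $T$ rounds, \citet[Lemma~1]{KCG} give
\[
\E_{\mathbb Q}N_1(T+1)\cdot\mathrm{KL}(Q_1,P_1)\ge\mathrm{kl}\bigl(\mathbb Q(A),\Prob(A)\bigr),
\]
where $\mathrm{kl}$ is the binary relative entropy. Here $\mathrm{KL}(Q_1,P_1)=(\Delta+\epsilon)^2/(2\sigma^2)$. Also $\mathrm{kl}(q,p)\ge q\log(1/p)-\log2$, since binary entropy is at most $\log2$. Hence $\liminf_T\log\Prob(A)/g(T)\ge-(\Delta+\epsilon)^2/(2\sigma^2)$. Let $\epsilon\downarrow0$.
\end{proof}

\end{document}
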